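# The Multivariate Theil-Sen Estimators under Skewed Errors: Sharp Depth Bounds and Hidden Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we ask what asymmetric errors do to the multivariate Theil-Sen estimator, the spatial median of the least squares fits to all subsets of $m$ observations. The errors are i.i.d. and independent of the i.i.d. covariates. For log-concave errors and any design, the true slope vector has halfspace depth at least $(1-1/m)^{m-1}$ among the subset fits. This sharp bound comes from a Grünbaum inequality for contrasts, whose only extremal laws for $m\ge3$ are exponential. For arbitrary errors the sharp bound is $1/m$, and we find the critical size of an atom that guarantees super-efficiency.

We then ask whether consistency at every design forces a continuous error law with tails $O(e^{-W(x)})$, $W$ nondecreasing, to be symmetric. When the intercept is included, it does if and only if $\int^\infty W(x)/(x\log^2x)\,dx$ diverges. For the slopes alone and $m\ge5$, it does if and only if $\int^\infty W(x)/x^2\,dx$ diverges. For the slopes and $m=3$ it does not, even for bounded errors with a density. For the slopes and $m=4$, the case of a divergent integral remains open.

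*AMS 2000 subject classification:* primary 62G05; 62E10; 60E15.

*Key words:* depth function; Grünbaum inequality; log-concavity; multiple linear regression; spatial median; symmetry.

## 1 Introduction

The slope estimator of Theil (1950) and Sen (1968) is the median of the slopes through all pairs of observations. It needs no symmetry assumption, because a difference of two i.i.d. errors is always symmetric. Peng, Wang and Wang (2008) proved its consistency for an arbitrary error law and its super-efficiency when that law has an atom. Dang, Peng, Wang and Zhang (2008), hereafter DPWZ, carried the construction to $p$ covariates. Their multivariate Theil-Sen estimator (MTSE) is the spatial median of the least squares fits to all subsets of size $m\ge p+1$. Zhou and Serfling (2008) studied a version based on pairwise differences.

For $m\ge3$ the error of a fitted slope is a contrast of several errors, and it need not be symmetric. DPWZ obtain consistency by assuming symmetric errors, by assuming that the population median is the true parameter, or by passing to non-overlapping differences. Their Theorem 1 states that the contrasts of three errors are all symmetric only if the error law is symmetric. A median, however, requires less than symmetry. *How far from the center of the subset fits can skewed errors place the true parameter, and which skewed errors leave it at the center for every design?*

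We answer the first part with sharp constants. For any design, the halfspace depth of the true slope is at least $(1-1/m)^{m-1}$ under log-concave errors and at least $1/m$ under arbitrary errors. The spatial depth is at least twice these numbers. With $m=p+1$ the first constant is $(p/(p+1))^p$, which is Grünbaum's (1960) constant for convex bodies in $\mathbb R^p$. It equals $1/2$ for the classical estimator and $4/9$ for two covariates. The general inequality for log-concave variables gives only $1/e$; see Lovász and Vempala (2007). Our proof applies Grünbaum's theorem to a convex body introduced by Ball (1988), using permutation symmetry to locate its centroid.

For the second part we take the error law to be continuous. Consistency at every design is then equivalent to a zero median for every contrast, or for every linear form when the intercept is included. We determine the exact tail conditions under which this implies symmetry, for every $m$ with the intercept and for $m\ge5$ without it. For $m=3$ we construct bounded asymmetric errors for which the slope estimator is consistent at every design. We also show that Theorem 1 of DPWZ is false without a further hypothesis, and we give the sharp tail condition that repairs it.

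The second part has several antecedents. Burdick (1972) proved that an i.i.d. pair with a fractional moment is symmetric if all its linear forms have median zero. Theorem 5(i) replaces the moment by the optimal tail condition. Prokhorov (1965) recovered a location-scale type from the invariant statistics of six observations, under regularity conditions; see also Kagan, Linnik and Rao (1973). The device of dividing by an independent difference comes from that literature. Modulated band-limited functions are known counterexamples to recovery from higher-order correlations (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003), and we use them on both the additive and the logarithmic scale. The tail conditions rest on a gap theorem of Beurling and a construction of Ingham (1934). The example for $m=3$ has compact support and cannot come from a spectral gap. We obtain it by solving a nonlinear integral equation.

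Section 2 defines the estimators and reduces consistency to a property of contrasts. Section 3 gives the depth bounds and the threshold for super-efficiency. Section 4 treats the relation between consistency and symmetry. The appendix contains the remaining proofs.

## 2 The Estimators and the Balance of Contrasts

In this section, we fix the notation and give a criterion for consistency. Consider the model

$$Y_i=\alpha+X_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The errors are i.i.d. with law $F$. They are independent of the covariates, which are i.i.d. with law $G$ on $\mathbb R^p$. A *design* is any $G$ that is not carried by an affine hyperplane. The integers $p\ge1$ and $m\ge p+1$ are fixed.

Call an $m$-subset $\mathbf k$ *regular* if its covariates affinely span $\mathbb R^p$. Let $\hat\theta_{\mathbf k}=(\hat\alpha_{\mathbf k},\hat\beta_{\mathbf k})$ be its least squares estimate of $\theta=(\alpha,\beta)$. A spatial median of points $z_{\mathbf k}$ is any minimizer of $t\mapsto\sum\|z_{\mathbf k}-t\|$. The two estimators are the spatial medians

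$$\hat\theta_n=\operatorname{Mmed}\{\hat\theta_{\mathbf k}:\mathbf k\text{ regular}\},\qquad \hat\beta_n=\operatorname{Mmed}\{\hat\beta_{\mathbf k}:\mathbf k\text{ regular}\}.$$

Write $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_m)^\top$, and let $\mathbf 1$ be the vector of ones. Let $Z$ have the law of $\hat\beta_{\mathbf k}-\beta$ given that $\mathbf k$ is regular. Then $Z=A\boldsymbol\epsilon$, where $A$ is a $p\times m$ matrix of rank $p$ that depends only on the covariates and satisfies $A\mathbf 1=0$. With $S(z)=z/\|z\|$ and $S(0)=0$, the halfspace and spatial depths of the true slope are

$$D_{\rm hs}=\inf_{v\ne0}P(v^\top Z\ge0),\qquad D_{\rm sp}=1-\|\mathbb ES(Z)\|.$$

A *contrast* is a nonzero $a\in\mathbb R^m$ with $a^\top\mathbf 1=0$. Put

$$b_m(F)=\sup\{\mathbb E\operatorname{sign}(a^\top\boldsymbol\epsilon):a\text{ is a contrast}\}.$$

**Definition 1.** *The law $F$ is **$m$-balanced** if $b_m(F)=0$. It is **fully $m$-balanced** if $\mathbb E\operatorname{sign}(a^\top\boldsymbol\epsilon)=0$ for every $a\in\mathbb R^m$.*

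**Lemma 1.** *Every random vector $Z$ satisfies $\|\mathbb ES(Z)\|\le\sup_{v\ne0}\mathbb E\operatorname{sign}(v^\top Z)$.*

**Proof:** Fix a unit vector $u$. Let $\zeta=\xi/\sqrt\chi$, where $\xi$ is standard normal on $u^\perp$ and $\chi$ is an independent chi-square variable with two degrees of freedom. For $z=z_1u+z_\perp$, the variable $\zeta^\top z$ has the law of $\|z_\perp\|\tau$, where $\tau$ is symmetric and $P(|\tau|<s)=s/\sqrt{1+s^2}$. Hence

$$\mathbb E\operatorname{sign}\big((u+\zeta)^\top z\big)=u^\top S(z).$$

Integrate over the law of $Z$ and maximize over $u$. □

Since $A^\top v$ is a contrast for each $v\ne0$, every design satisfies

$$D_{\rm hs}\ge\tfrac12(1-b_m(F)),\qquad D_{\rm sp}\ge1-b_m(F). \tag{2}$$

The following criterion is proved in the appendix.

**Theorem 1.** *Let $F$ be continuous. If $F$ is $m$-balanced, then $\hat\beta_n\to\beta$ a.s. for every design. Otherwise there is a design for which $\liminf\|\hat\beta_n-\beta\|>0$ a.s. The same statements hold for $\hat\theta_n$ and $\theta$, with "fully $m$-balanced" in place of "$m$-balanced".*

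## 3 Depth of the True Parameter

In this section, we bound $b_m(F)$ and deduce sharp results on depth and super-efficiency. Set

$$\gamma_m=\Big(1-\frac1m\Big)^{m-1},\qquad a_*=\Big(1,-\frac1{m-1},\dots,-\frac1{m-1}\Big)^\top.$$

**Log-concave errors.** We use two results from convex geometry.

*Ball's theorem.* If $g$ is an integrable log-concave function on $\mathbb R^d$ with $g(0)>0$, then

$$K(g)=\Big\{x:\int_0^\infty g(rx)\,r^{d-1}dr\ge g(0)/d\Big\}$$

is convex. See Ball (1988) and, for functions that are not even, Brazitikos *et al.* (2014, Section 2.5).

*Grünbaum's theorem.* If a convex body $K\subset\mathbb R^d$ has centroid $0$ and $a\ne0$, then

$$\operatorname{vol}(K\cap\{a^\top x\ge0\})\ge\Big(\frac d{d+1}\Big)^d\operatorname{vol}K.$$

Equality holds only if $K$ is a cone with apex in $\{a^\top x>0\}$ and base parallel to $a^\perp$. See Grünbaum (1960) and Myroshnychenko, Stephen and Zhang (2018).

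**Theorem 2.** *(A Grünbaum inequality for contrasts.) If $F$ has a log-concave density, then every contrast $a\in\mathbb R^m$ satisfies*

$$P(a^\top\boldsymbol\epsilon\ge0)\ge\gamma_m. \tag{3}$$

*For $m\ge3$, equality holds if and only if, for some $c\ne0$, $a$ is a rearrangement of $ca_*$ and $c\epsilon_1$ is a shifted exponential variable.*

**Proof:** Let $f$ be the density of $F$, let $H=\mathbf 1^\perp$, and let $d=m-1$. The projection of $\boldsymbol\epsilon$ onto $H$ has density

$$g(x)=\sqrt m\int\prod_{i=1}^mf(x_i+t)\,dt,\qquad x\in H.$$

This function is log-concave by Prékopa's theorem. It is invariant under permutations of the coordinates, and $g(0)>0$.

Let $K$ be the closure of $K(g)$. Its radial function $\rho$ satisfies $\rho(u)^d=(d/g(0))\int_0^\infty g(ru)r^{d-1}dr$. Integration in polar coordinates gives $\operatorname{vol}K=1/g(0)$, so $K$ is a convex body. It also gives

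$$P(a^\top\boldsymbol\epsilon\ge0)=\operatorname{vol}(K\cap\{a^\top x\ge0\})/\operatorname{vol}K.$$

The body $K$ is permutation invariant, and $0$ is the only permutation invariant point of $H$. Therefore $K$ has centroid $0$, and Grünbaum's theorem yields (3).

Now suppose that $m\ge3$ and equality holds. Then $K$ is a cone with some apex $z\ne0$, and all its other extreme points lie in one hyperplane parallel to $a^\perp$. By invariance, every rearrangement of $z$ is also an apex. Thus for each rearrangement there is an affine function that vanishes at all the others but not at that one. The rearrangements are therefore affinely independent, and there are at most $m$ of them. It follows that all coordinates of $z$ but one agree.

After reordering, $z$ is a multiple of $me_1-\mathbf 1$. The other $m-1$ rearrangements lie in the base, so $a_2=\dots=a_m$. Hence $a=ca_*$. Replacing $\epsilon_i$ by $c\epsilon_i$, we may assume that $a=a_*$.

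The function $\Lambda(x)=-\log P(\epsilon_1>x)$ is convex, and the variables $\Lambda(\epsilon_j)$ are standard exponential. With $\bar\epsilon$ the mean of $\epsilon_2,\dots,\epsilon_m$, Jensen's inequality gives

$$P(a_*^\top\boldsymbol\epsilon\ge0)=\mathbb Ee^{-\Lambda(\bar\epsilon)}\ge\mathbb E\prod_{j=2}^me^{-\Lambda(\epsilon_j)/(m-1)}=\gamma_m.$$

Since $m-1\ge2$, equality holds exactly when $\Lambda$ is affine on the interior of the support. This means that $F$ is a shifted exponential law. □

**Remark 1.** The last display is the classical comparison with the exponential law (Barlow and Proschan, 1975). That argument needs a contrast with a single coefficient of one sign. The geometric argument covers all contrasts, and it proves (3) for any exchangeable error vector with a log-concave density.

**Sharp depth bounds.** Let $\kappa=\sum_xF\{x\}^m$ be the probability that $m$ errors coincide.

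**Theorem 3.** *Let $p\ge1$ and $m\ge p+1$.*

*(i) If $F$ has a log-concave density, then $D_{\rm hs}\ge\gamma_m$ and $D_{\rm sp}\ge2\gamma_m$ for every design.*

*(ii) For arbitrary $F$, we have $b_m(F)\le(1-2/m)(1-\kappa)$. Hence $D_{\rm hs}\ge1/m$ and $D_{\rm sp}\ge2/m$ for every design.*

*None of the four depth constants can be increased, for any such $p$ and $m$.*

For sharpness we need designs that isolate the contrast $a_*$. They are constructed in the appendix.

**Lemma 2.** *Suppose that $F$ has at most one atom. There is a sequence of finitely supported designs along which*

$$\|\mathbb ES(Z)\|\to|\mathbb E\operatorname{sign}(a_*^\top\boldsymbol\epsilon)|,\qquad P(Z=0)\to\kappa,\qquad P(Z_1\ge0)\to P(a_*^\top\boldsymbol\epsilon\ge0).$$

**Proof of Theorem 3:** Theorem 2 gives $b_m(F)\le1-2\gamma_m$, so (i) follows from (2).

For (ii) we use the familiar averaging over cyclic shifts. The values of a contrast at the $m$ cyclic shifts of $\boldsymbol\epsilon$ sum to zero. If one of them is positive, another is negative. Their signs therefore sum to at most $m-2$, and they sum to zero when the errors coincide. All the shifts have the same law. Taking expectations bounds $b_m(F)$, and (2) gives the rest.

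Lemma 2 with exponential errors shows that (i) is sharp. For (ii), let $F_{q,L}$ put mass $q$ at $0$ and otherwise be the law of $e^{LU}$, with $U$ uniform on $(0,1)$. As $L\to\infty$, the largest nonzero error dominates all the others. Unless all the errors vanish, $a_*^\top\boldsymbol\epsilon$ is then positive exactly when the largest error is $\epsilon_1$, with probability tending to one. Hence

$$\mathbb E\operatorname{sign}(a_*^\top\boldsymbol\epsilon)\to-(1-2/m)(1-q^m). \tag{4}$$

Take $q=0$ and apply Lemma 2. □

**Super-efficiency.** DPWZ state super-efficiency for symmetric errors with an atom. Without symmetry, the atom must be large enough to offset the imbalance of the contrasts.

**Theorem 4.** *Let $\kappa_*=(m-2)/(2m-2)$.*

*(i) If $\kappa>\kappa_*$, then for every design there are $C,c>0$ such that $P(\hat\beta_n\ne\beta)\le Ce^{-cn}$.*

*(ii) If $q>0$ and $q^m<\kappa_*$, there are a design and a boundedly supported $F$, whose only atom has mass $q$, such that $\liminf\|\hat\beta_n-\beta\|>0$ a.s.*

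**Proof:** The true slope is the unique sample spatial median whenever

$$\Big\|\sum_{\mathbf k}S(\hat\beta_{\mathbf k}-\beta)\Big\|<\#\{\mathbf k:\hat\beta_{\mathbf k}=\beta\}, \tag{5}$$

where $\mathbf k$ runs over the regular subsets. Indeed, all directional derivatives of the convex objective at $\beta$ are then positive. If $\kappa>\kappa_*$, then (2) and Theorem 3(ii) give

$$\|\mathbb ES(Z)\|\le(1-2/m)(1-\kappa)<\kappa\le P(Z=0).$$

After division by $\binom nm$, the sum and the count in (5) are U-statistics with bounded kernels. Hoeffding's (1963) inequality proves (i).

For (ii), take $F=F_{q,L}$ with $L$ large. By (4) and Lemma 2, some design has $\|\mathbb ES(Z)\|>P(Z=0)$. Now apply Lemma 4(b) of the appendix. □

For $m=2$ any atom suffices, as Peng, Wang and Wang (2008) found. For $m=3$ the critical mass of a single atom is already $4^{-1/3}\approx0.63$.

## 4 Consistency and Symmetry

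In this section, we ask whether symmetric laws are the only continuous ones for which the MTSE is consistent at every design. For a nondecreasing $W:[0,\infty)\to[0,\infty)$, let $\mathcal F_W$ be the class of continuous laws with $P(|\epsilon_1|>x)\le Ce^{-W(x)}$ for some $C$ and all $x\ge0$. Define

$$I_1(W)=\int_e^\infty\frac{W(x)}{x^2}\,dx,\qquad I_2(W)=\int_e^\infty\frac{W(x)}{x\log^2x}\,dx=\int_1^\infty\frac{W(e^u)}{u^2}\,du.$$

Note that $I_1\le I_2$.

**Theorem 5.** *(Sharp tail conditions.) Let $p\ge1$ and $m\ge p+1$.*

*(i) Suppose that $I_2(W)=\infty$ and $F\in\mathcal F_W$. Then $\hat\theta_n$ is consistent at every design if and only if $F$ is symmetric about zero.*

*(ii) Suppose that $m\ge5$, $I_1(W)=\infty$ and $F\in\mathcal F_W$. Then $\hat\beta_n$ is consistent at every design if and only if $F$ is symmetric about some point.*

*(iii) If $I_2(W)<\infty$, then $\mathcal F_W$ contains a law with a density, symmetric about no point, for which $\hat\theta_n$ is consistent at every design.*

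*(iv) If $I_1(W)<\infty$, then $\mathcal F_W$ contains a law with a density, symmetric about no point, under which every contrast of $m$ errors is symmetric. For this law $\hat\beta_n$ is consistent at every design.*

For example, tails $O(e^{-x/\log x})$ suffice in (ii). Tails $O(e^{-x/\log^2x})$ do not, although all moments are then finite.

We use *Beurling's gap theorem* (Koosis, 1988, Chapter VII). It states that a finite complex measure $\mu$ on $\mathbb R$ is zero if its Fourier transform vanishes on a nonempty open interval and

$$\int_1^\infty x^{-2}\log|\mu|([x,\infty))\,dx=-\infty. \tag{6}$$

**Lemma 3.** *Let $U$ and $V$ be independent with continuous laws, and let the law of $\log|V|$ satisfy (6). If $\mathbb E\operatorname{sign}(U+\lambda V)=0$ for every real $\lambda$, then $U$ is symmetric about zero.*

**Proof:** Averaging the hypothesis over $\pm\lambda$ gives $\mathbb E[\operatorname{sign}(U)1\{|U|>\lambda|V|\}]=0$ for all $\lambda>0$. Thus the signed measure

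$$B\mapsto\mathbb E\big[\operatorname{sign}(U)\,1\{\log|U|-\log|V|\in B\}\big]$$

vanishes. Its Fourier transform is $\mathbb E[\operatorname{sign}(U)|U|^{it}]\cdot\mathbb E|V|^{-it}$. By Beurling's theorem, the second factor is nonzero on a dense set. The first factor therefore vanishes identically, which is the symmetry of $U$. □

**Proof of Theorem 5(i) and (ii):** Symmetry is sufficient by Theorem 1. For necessity in (i), Theorem 1 gives $\mathbb E\operatorname{sign}(\epsilon_1+\lambda\epsilon_2)=0$ for all $\lambda$. Since $I_2(W)=\infty$, Lemma 3 applies.

For necessity in (ii), fix $(s,t)\ne0$ and put

$$U=s\epsilon_1+t\epsilon_2-(s+t)\epsilon_3,\qquad V=\epsilon_4-\epsilon_5.$$

Every $U+\lambda V$ is a contrast of five errors, so it has mean sign zero. Moreover $P(\log|V|\ge u)\le2Ce^{-W(e^u/2)}$ and $I_2(W)=\infty$. By Lemma 3, $U$ is symmetric. Thus the characteristic function $\varphi$ of $F$ satisfies

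$$\varphi(s)\varphi(t)\varphi(-s-t)\in\mathbb R\qquad\text{for all }s,t. \tag{7}$$

Near zero write $\varphi=|\varphi|e^{i\psi}$, with $\psi$ continuous and odd. By (7) and continuity, $\psi(s+t)=\psi(s)+\psi(t)$ for small $s$ and $t$. Hence $\psi(t)=ct$ near zero. The difference of the laws of $\epsilon_1-c$ and $c-\epsilon_1$ therefore has a Fourier transform that vanishes near zero. This difference satisfies (6) because $I_1(W)=\infty$, so it is zero. □

**Proof of Theorem 5(iii) and (iv):** Fix $0<\delta<1/m$. Lemma 5 of the appendix supplies an even probability density $w$, bounded and entire, whose Fourier transform $\hat w$ vanishes outside $[-\delta,\delta]$. Its tails are $O(e^{-W(x)})$ in case (iv) and $O(e^{-W(e^x)})$ in case (iii).

For (iv), let $F$ have density $w(x)(1+\sin x)$. Then $F\in\mathcal F_W$ and

$$\varphi(t)=\hat w(t)+\frac{\hat w(t+1)-\hat w(t-1)}{2i}.$$

Suppose that $\sum t_j=0$, and expand $\prod_{j=1}^m\varphi(t_j)$. Each term is a multiple of $\prod\hat w(t_j+n_j)$ with $n_j\in\{0,\pm1\}$. It vanishes unless $|\sum n_j|\le m\delta<1$, that is, unless $\sum n_j=0$. In that case an even number of the $n_j$ are nonzero, and the term is real. So every contrast is symmetric.

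Since $\varphi$ is real and positive near zero, the only possible center of $F$ is zero. But $w(x)\sin x$ does not vanish identically, so $F$ is not symmetric about zero.

For (iii), let $\log|\epsilon_1|$ have density $w$. Given $\log|\epsilon_1|=u$, let $\epsilon_1$ be positive with probability $(1+\cos u)/2$. Then $F\in\mathcal F_W$, and for every $a\in\mathbb R^m$,

$$\mathbb E\operatorname{sign}(a^\top\boldsymbol\epsilon)=\sum_{T\subset\{1,\dots,m\}}\int k_T(u)\prod_{j\in T}\cos u_j\prod_{j=1}^mw(u_j)\,du,$$

where

$$k_T(u)=2^{-m}\sum_{\sigma\in\{\pm1\}^m}\operatorname{sign}\Big(\sum_ja_j\sigma_je^{u_j}\Big)\prod_{j\in T}\sigma_j.$$

If $|T|$ is even, the substitution $\sigma\mapsto-\sigma$ shows that $k_T=0$. If $|T|$ is odd, integrate first along the lines $u+t\mathbf 1$, on which $k_T$ is constant. The function $t\mapsto\prod_jw(u_j+t)$ is integrable, with spectrum in $[-m\delta,m\delta]$. The product of cosines has only odd integer frequencies in $t$. Each line integral therefore vanishes, and $F$ is fully $m$-balanced.

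The density of $F$ is

$$\frac{w(\log|x|)}{2|x|}\big(1+\operatorname{sign}(x)\cos\log|x|\big).$$

It is real analytic away from zero, and zero is the only finite accumulation point of its zeros. So zero is the only possible center, and the density is not even. In both cases Theorem 1 gives the consistency. □

**Remark 2.** The hypothesis of Theorem 1 of DPWZ is equivalent to (7). Their proof divides by $\varphi$, which may vanish. Part (iv) with $m=3$ is a counterexample to their statement. Together with the argument following (7), it shows that their statement holds throughout $\mathcal F_W$ if and only if $I_1(W)=\infty$.

**Subsets of size three.** For $m=3$, no tail condition makes symmetry necessary for the slope estimator. A discrete example shows how balance can occur. Give the points $-1,0,1$ probabilities $2/11$, $6/11$, $3/11$. A triple with distinct values is equally spaced. A triple has its tie at the lower value, or at the upper value, with the same probability, because

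$$2^2\cdot6+2^2\cdot3+6^2\cdot3=144=2\cdot6^2+2\cdot3^2+6\cdot3^2.$$

So this asymmetric law is 3-balanced. The next theorem gives an infinite-dimensional family of examples with densities.

**Theorem 6.** *Let $g\ge0$ have bounded variation and compact support, and let it vanish on $(0,1)$. For every sufficiently small $t>0$ there is a function $h_t$, supported on $[0,1]$ and odd about $1/2$, with $\|h_t\|_\infty=O(t)$, such that*

$$f_t=1_{[0,1]}+h_t+tg$$

*is proportional to a 3-balanced density. In particular, for $m=3$ and $p\in\{1,2\}$ there is a compactly supported error density, symmetric about no point, for which $\hat\beta_n$ is consistent at every design.*

**Proof:** For three functions and $0<r<1$, define

$$J(f_1,f_2,f_3)(r)=\iint f_1(u)\,f_2\big((1-r)u+rv\big)\,f_3(v)\,(v-u)_+\,du\,dv.$$

If the errors have density $f$, then $6J(f,f,f)$ is the density of

$$R=\frac{\epsilon_{(2)}-\epsilon_{(1)}}{\epsilon_{(3)}-\epsilon_{(1)}}.$$

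The sign of a contrast at $\boldsymbol\epsilon$ equals its sign at a uniformly random rearrangement of $(0,R,1)$. Replacing that vector by $\mathbf 1$ minus itself reverses the sign and replaces $R$ by $1-R$. It therefore suffices to make $J(f,f,f)$ even about $1/2$.

Introduce the operator

$$\mathcal Ly=6y+3(2r-1)y'-r(1-r)y''=r^{-2}\big[r^3\big(2y-(1-r)y'\big)\big]'.$$

It commutes with the reflection $r\mapsto1-r$. Its kernel on $(0,1)$ is spanned by $r^{-2}$ and $(1-r)^{-2}$, so it contains no nonzero bounded function. For bounded, compactly supported $f$, the function $J(f,f,f)$ is bounded. Hence it suffices to solve $\Psi(f)=0$, where $\Psi(f)$ is the odd part of $\mathcal LJ(f,f,f)$ about $1/2$.

Fix a compact interval containing $[0,1]$ and the support of $g$. Let $\mathcal B$ be the Banach space of functions of bounded variation that vanish outside this interval, modulo null sets, normed by total variation. Let $\mathcal B_0$ be the closed subspace of functions supported on $[0,1]$ and odd about $1/2$. By Lemma 6 of the appendix, $\Psi:\mathcal B\to\mathcal B_0$ is a continuous cubic polynomial map.

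Put $f_0=1_{[0,1]}$. Then $J(f_0,f_0,f_0)=1/6$, so $\Psi(f_0)=0$. We compute the derivative of $\Psi$ at $f_0$ in a direction $h\in\mathcal B_0$. Since $h$ is odd,

$$J(h,f_0,f_0)+J(f_0,f_0,h)=\tfrac12\int_0^1h(u)\big[(1-u)^2+u^2\big]\,du=0.$$

For the remaining term, change variables to $x=(1-r)u+rv$ and $v-u$. The Jacobian is one, and $v-u$ ranges from $0$ to $\min\{x/r,(1-x)/(1-r)\}$. Thus

$$y(r):=J(f_0,h,f_0)(r)=\frac{H_1(r)}{2r^2}+\frac{H_2(r)}{2(1-r)^2},$$

where

$$H_1(r)=\int_0^rx^2h(x)\,dx,\qquad H_2(r)=\int_r^1(1-x)^2h(x)\,dx.$$

Differentiation gives $y'=-H_1/r^3+H_2/(1-r)^3$. Hence $r^3(2y-(1-r)y')=H_1$, and $\mathcal Ly=h$.

So the derivative of $\Psi$ at $f_0$, restricted to $\mathcal B_0$, is the identity. The implicit function theorem yields $h_t\in\mathcal B_0$ of norm $O(t)$ with $\Psi(f_0+h_t+tg)=0$. For small $t>0$ the function $f_t$ is nonnegative. Normalizing it preserves the equation, which is homogeneous.

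Finally take $g=1_{(1,2)}$. The support of $f_t$ is $[0,2]$. The function is close to $1$ on the left half and equals $t$ on the right half, so it is symmetric about no point. Theorem 1 gives the last assertion. □

**Remark 3.** Under the laws of Theorem 6, any function of three observations that is invariant under increasing affine maps has the same distribution as under the mirror image law. In particular, the parameter of the triples test of symmetry (Randles *et al.*, 1980) vanishes.

**Remark 4.** For the slope estimator with $m=4$, Theorem 5(iv) gives asymmetric examples when $I_1(W)<\infty$. We do not know whether there are any when $I_1(W)=\infty$.

## 5 Appendix

In this section, we prove Theorem 1 and the auxiliary lemmas. Put $M(t)=\mathbb E(\|Z-t\|-\|Z\|)$.

**Lemma 4.** *(a) If $0$ is the only minimizer of $M$, then $\hat\beta_n\to\beta$ a.s.*

*(b) If $\|\mathbb ES(Z)\|>P(Z=0)$, then $\liminf\|\hat\beta_n-\beta\|>0$ a.s.*

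*The same holds for $\hat\theta_n$, with $Z$ defined from $\hat\theta_{\mathbf k}-\theta$.*

**Proof.** Let $M_n(t)$ be the average of $\|\hat\beta_{\mathbf k}-\beta-t\|-\|\hat\beta_{\mathbf k}-\beta\|$ over the regular subsets. It is a ratio of U-statistics with bounded kernels, so $M_n(t)\to M(t)$ a.s. for each $t$. The functions are convex and 1-Lipschitz, so the convergence is uniform on compact sets. This gives (a).

The derivative of $M$ at $0$ in a unit direction $u$ is $P(Z=0)-u^\top\mathbb ES(Z)$. Under (b) it is negative for some $u$. Hence $M_n(t_0)<-c$ eventually, for some $t_0$ and $c>0$. Since $M_n(t)\ge-\|t\|$, every minimizer of $M_n$ then has norm greater than $c$. □

**Proof of Theorem 1.** Since $F$ is continuous, every nonzero linear form in $\boldsymbol\epsilon$ has a continuous law. In particular $P(Z=0)=0$.

Suppose that the relevant balance condition holds. Lemma 1 gives $\mathbb ES(Z)=0$, so $0$ minimizes $M$. In dimension at least two, $Z$ is not concentrated on a line, and the minimizer is unique (Milasevic and Ducharme, 1987).

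In dimension one, fix the covariates and $\eta>0$. With positive probability the errors lie in an interval so short that the contrast is smaller than $\eta$ in absolute value at every cyclic shift. These values are a.s. nonzero and sum to zero, so both signs occur. Thus $Z$ charges both $(0,\eta)$ and $(-\eta,0)$, and the median is again unique. Lemma 4(a) gives consistency.

Conversely, suppose that no design has the property stated in the theorem. By Lemma 4(b), $\mathbb ES(Z)=0$ for every design. For covariates $x=(x_1,\dots,x_m)$, let $\Gamma(x)$ be the expected spatial sign of the error of the fit, with $\Gamma(x)=0$ if $x$ is not regular. The function $\Gamma$ is symmetric in its arguments, and $\int\Gamma\,dG^m=0$ for every design.

Fix a regular $x$ and take $G=\sum t_j\delta_{x_j}$ with positive weights. The integral is a homogeneous polynomial in the $t_j$ that vanishes on the open simplex, so it vanishes identically. Its coefficient of $t_1\cdots t_m$ is $m!\,\Gamma(x)$. Hence $\Gamma(x)=0$.

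Given a contrast $a$, choose a subspace $N\subset\mathbb R^m$ of dimension $p+1$ containing $\mathbf 1$ and $a$. Take the first covariate column to be $a/\|a\|^2$. Take the other columns to be $\lambda$ times a basis of $N\cap\{\mathbf 1,a\}^\perp$. The first slope error is then $a^\top\boldsymbol\epsilon$, and the others are $O(1/\lambda)$. Letting $\lambda\to\infty$ in $\Gamma(x)=0$ gives $\mathbb E\operatorname{sign}(a^\top\boldsymbol\epsilon)=0$.

For $\hat\theta_n$, let $a^\top\mathbf 1=1$ and choose $N$ as before. Take the covariate columns to be $\lambda$ times a basis of $N\cap a^\perp$. The intercept error is $a^\top\boldsymbol\epsilon$, and the slope errors are $O(1/\lambda)$. The same limit gives mean sign zero. Scaling and continuity extend this to every $a\ne0$. □

**Proof of Lemma 2.** Start with the design that puts mass $\eta$ at each of $e_1,\dots,e_p$ and the remaining mass at $0$. A regular subset contains all $p+1$ support points. As $\eta\to0$, it contains each $e_j$ exactly once, with conditional probability tending to one. On that event, after relabelling, the slope errors are $Z'_j=\epsilon_j-\bar\epsilon_0$, where $\bar\epsilon_0$ is the mean of $\epsilon_{p+1},\dots,\epsilon_m$. Note that

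$$Z'_1-\frac1{m-1}\sum_{j=2}^pZ'_j=a_*^\top\boldsymbol\epsilon.$$

Any invertible linear map of the slopes is induced by a linear change of the covariates. We may therefore arrange that, on this event,

$$Z=(a_*^\top\boldsymbol\epsilon,\;Z'_2/\lambda,\dots,Z'_p/\lambda).$$

Up to a null set, $a_*^\top\boldsymbol\epsilon=0$ exactly when all the errors equal the atom of $F$, and then $Z=0$. Thus $S(Z)\to\operatorname{sign}(a_*^\top\boldsymbol\epsilon)e_1$ a.s. as $\lambda\to\infty$. Let $\eta\to0$ and $\lambda\to\infty$. □

The next lemma is Ingham's construction, in the form that we need.

**Lemma 5.** *Let $\Omega\ge0$ be nondecreasing on $[0,\infty)$ with $\int_1^\infty\Omega(x)x^{-2}dx<\infty$, and let $\delta>0$. There is an even, bounded, entire probability density $w$ such that $\hat w$ vanishes outside $[-\delta,\delta]$ and $\int_{|y|>x}w(y)\,dy\le Ce^{-\Omega(x)}$ for all $x\ge0$.*

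**Proof.** Let $x_k=\inf\{x\ge1:\Omega(x)\ge k\}$, with $\inf\emptyset=\infty$. Then $\sum_{k\ge1}1/x_k\le\int_1^\infty\Omega(x)x^{-2}dx$. Choose $k_1$ with $2e\sum_{k\ge k_1}1/x_k\le\delta/2$. With $\operatorname{sinc}x=(\sin x)/x$ and a normalizing constant $c$, put

$$w(x)=c\operatorname{sinc}^2(\delta x/4)\prod_{k\ge k_1}\operatorname{sinc}^2(ex/x_k).$$

The product converges locally uniformly in the complex plane. Every partial product has spectrum in $[-\delta,\delta]$, and so does $w$ by dominated convergence. For real $|x|\ge1$, at least $\Omega(|x|)-k_1$ indices $k\ge k_1$ satisfy $x_k\le|x|$. Each of them contributes a factor at most $e^{-2}$. Hence $w(x)\le C\operatorname{sinc}^2(\delta x/4)e^{-\Omega(|x|)}$, which gives the tail bound. □

**Lemma 6.** *For $f_1,f_2,f_3\in\mathcal B$, the distribution $\mathcal LJ(f_1,f_2,f_3)$ on $(0,1)$ is a function. Extended by zero, it has total variation at most $C\|f_1\|\|f_2\|\|f_3\|$, where $\|\cdot\|$ is the norm of $\mathcal B$.*

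**Proof.** First let the $f_j$ be smooth, with supports in a fixed compact interval. Write $x=(1-r)u+rv$. We have

$$(\partial_u+\partial_v)f_2(x)=f_2'(x),\qquad\partial_u\partial_vf_2(x)=r(1-r)f_2''(x).$$

Integration by parts gives

$$J'(r)=-\iint f_2(x)\,(v-u)_+^2\,(\partial_u+\partial_v)\big[f_1(u)f_3(v)\big]\,du\,dv,$$

$$r(1-r)J''(r)=\iint f_2(x)\,\partial_u\partial_v\big[f_1(u)f_3(v)(v-u)_+^3\big]\,du\,dv.$$

Thus each of $J$, $J'$ and $r(1-r)J''$ has the form $\int f_2((1-r)u+rv)\,\nu(du,dv)$. Here the signed measure $\nu$ does not depend on $r$. Its total mass is at most $C\|f_1\|\|f_3\|$, because at most one derivative falls on each of $f_1$ and $f_3$. For fixed $u$ and $v$, the function $r\mapsto f_2((1-r)u+rv)$ has supremum norm and variation at most $\|f_2\|$. The bound follows, since multiplication by $2r-1$ and extension by zero are bounded operations.

For general $f_j$, mollify. This does not increase the total variations. The mollified functions are uniformly bounded and converge in $L^1$. Since $\max(r,1-r)\ge1/2$, the corresponding functions $J$ converge uniformly on $(0,1)$. Hence the functions $\mathcal LJ$ converge as distributions, and Helly's theorem passes the bound to the limit. □
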